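# SHARP LOCAL RATES AND A GLOBAL SAFEGUARD FOR INEXACT NEWTON METHODS BASED ON STRUCTURED LEAST CHANGE UPDATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez proved that inexact Newton methods built on structured least change updates converge locally, with asymptotic error quotient at most an "ideal" rate $r^*$. Under the same hypotheses we bound the error at every iteration. For Lipschitz parametrizations satisfying a secant-type condition, the bound is $(r^*+C\Theta/\sqrt k)^k$, where $\Theta$ measures the initial errors. Apart from the value of $C$, this is optimal for the family, even in fixed dimension. In particular, on one $3\times3$ tridiagonal linear system, the worst relative error of Schubert's method after $k$ steps lies between $(c\delta/\sqrt k)^k$ and $(2\delta/\sqrt k)^k$, where $\delta\le1/2$ bounds the initial matrix error. We also remove the requirement of good initial data, for parametrizations defined on the whole parameter space. If Lipschitz versions of the hypotheses hold on a compact level set where the Jacobian is nonsingular, a derivative-free safeguard gives a bound of the same form from every point of that set and every initial parameter.

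## 1. Introduction

Let $F:\Omega\subset\mathbf R^n\to\mathbf R^n$ be continuously differentiable, with Jacobian $J$. Quasi-Newton methods for

$$F(x)=0\tag{1.1}$$

replace $J(x^k)$ in Newton's method by a matrix $B_k$ that is cheaper to obtain or to factor. In large problems $B_k$ must retain some structure, such as sparsity, a partition into elements, or a factored form.

Martínez [14] treated these possibilities together. He writes $B_k=\varphi(x^k,E_k)$, updates the parameter $E_k$ by an orthogonal projection, and allows the quasi-Newton point to be refined by inner iterations. His main result [14, Theorem 3.5] is that

$$\limsup_{k\to\infty}\frac{|x^{k+1}-x^*|}{|x^k-x^*|}\le r^*,\tag{1.2}$$

provided $x^0$ is close to the solution $x^*$ and $E_0$ is close to an ideal parameter $E^*$. Here $r^*$ is the rate associated with $E^*$, and $r^*=0$ for the usual secant methods. The theory contains the main results of Dennis and Walker [3] (see [15]) and was later extended to preconditioning [16]. It does not say how soon (1.2) takes effect. Moreover, [14] ends by asking whether line searches or trust regions can relax the conditions on $x^0$ and $E_0$.

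More is known for particular updates. Error bounds of the form $(C/\sqrt k)^k$ go back to Broyden [1] for linear systems. Local bounds of this form were proved for BFGS and DFP by Rodomanov and Nesterov [18] and by Jin and Mokhtari [9], and for Broyden's two methods by Lin, Ye, and Zhang [12]. Griewank [5] obtained this rate for a Broyden-like method with a derivative-free line search. Other globalizations are due to Li and Fukushima [11] and, for partitioned updates, to Cao and Li [2]. Explicit global bounds are known for BFGS on strongly convex functions [8]. Jiang and Mokhtari [7] obtained them for strongly monotone equations, using an online learning update that can preserve sparsity or symmetry.

In a fixed dimension such bounds can be very pessimistic. Gay [4] proved that Broyden's method solves a linear system in at most $2n$ steps and has R-order at least $2^{1/(2n)}$ on smooth problems. Results on slower convergence in Hilbert space [6] do not apply to a fixed finite dimension. Examples of Q-order one, such as [13], concern individual error quotients and do not limit the R-order. One might therefore expect structured methods also to converge much faster than $(C/\sqrt k)^k$.

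We prove the following.

1. Under the hypotheses of [14], (1.2) can be replaced by an estimate valid at every iteration (Theorem 3.1). If $\varphi$ is Lipschitz and a secant-type condition holds, the amounts by which the quotients exceed $r^*$ are square summable, and the relative error is at most $(r^*+C\Theta/\sqrt k)^k$ (Corollary 3.1).

2. Suppose that $\varphi$ is defined for all parameters and that Lipschitz versions of the hypotheses hold on a compact level set where $J$ is nonsingular. Then a safeguarded method satisfies a bound of the same form from every $x^0$ in that set and every $E_0$ (Theorem 3.2). It needs one evaluation of $F$ per iteration, no derivatives, and no monotonicity. This answers the question of [14] for such parametrizations. Inverse updates are not covered.

3. The bound is optimal in fixed dimension. For $r^*=0$ it is attained, up to the constant $C$, by Schubert's method [19] on one $3\times3$ linear system, with starting data depending on $k$ (Theorem 4.1). For each $\gamma\in(1/2,3/2)$, some least change secant method in the plane has a single run with error $k^{-(\gamma+o(1))k}$. Schubert's method has such a run with $\gamma=1$, so its R-order can be exactly one (Theorem 4.2). When inexact steps are allowed, the bound is optimal for every $r^*\in[0,1)$ (Proposition 4.1).

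The first result extends a known technique, the arithmetic-geometric mean inequality applied to square summable updates, to the framework of [14]. To our knowledge, the global bound in this generality and the lower bounds are new.

The algorithms are described in §2 and the upper bounds are proved in §3. Section 4 contains the applications and the lower bounds, and §5 lists what remains open.

## 2. General description of the methods and examples

### 2.1. The model algorithm

Let $\Omega$ be open, and let $|\cdot|$ denote a norm on $\mathbf R^n$ and the induced matrix norm. Let $X$ be a finite-dimensional space with a Euclidean norm $\|\cdot\|$. To each pair $x,z\in\Omega$ we attach a linear manifold $V(x,z)\subset X$ and a Euclidean norm $\|\cdot\|_{x,z}$. The orthogonal projection onto $V(x,z)$ in this norm is $P_{xz}$. The function $\varphi$ maps a subset of $\Omega\times X$ into $\mathbf R^{n\times n}$, and $B_k=\varphi(x^k,E_k)$.

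**Algorithm 2.1** (Martínez [14]). Given $x^k$ and $E_k$:

*Step 1.* Set $s_k=-B_k^{-1}F(x^k)$ and $z^k=x^k+s_k$.

*Step 2.* Set $E_{k+1}=P_{x^kz^k}(E_k)$.

*Step 3.* Choose $x^{k+1}$ with $|x^{k+1}-x_N^k|\le|z^k-x_N^k|$, where $x_N^k=x^k-J(x^k)^{-1}F(x^k)$.

The method is called *pure* if $x^{k+1}=z^k$ for all $k$.

### 2.2. A safeguarded algorithm

Fix $\theta\in(0,1)$ and $\bar\Delta>0$, and set $\Delta_0=\bar\Delta$.

**Algorithm 2.2.** Given $x^k$, $E_k$, and $\Delta_k$:

*Step 1.* Find $t_k\in[0,1]$ and $s_k$ such that

$$B_ks_k=-t_kF(x^k),\qquad |s_k|\le\Delta_k,\qquad |s_k|=\Delta_k\ \text{ if } t_k<1.$$

Set $z^k=x^k+s_k$.

*Step 2.* Set $E_{k+1}=P_{x^kz^k}(E_k)$.

*Step 3.* The iteration is *successful* if

$$|F(z^k)-(1-t_k)F(x^k)|+|s_k|^2\le\theta\,t_k|F(x^k)|.\tag{2.1}$$

In that case take $x^{k+1}=z^k$, or any $x^{k+1}\in\Omega$ with $|F(x^{k+1})|\le|F(z^k)|$ and $|x^{k+1}-z^k|\le|s_k|$. Set $\Delta_{k+1}=\Delta_k$ if $t_k=1$, and $\Delta_{k+1}=\min\{2\Delta_k,\bar\Delta\}$ if $t_k<1$. If (2.1) fails, set $x^{k+1}=x^k$ and $\Delta_{k+1}=\Delta_k/2$.

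Step 1 can always be carried out. If $B_k$ is nonsingular, truncate the quasi-Newton step. Otherwise take $t_k=0$ and a null vector of $B_k$ of length $\Delta_k$.

Updating at rejected points is a feature of Powell's hybrid method [17] and of [7]. A term $|s_k|^2$ occurs in the line search of [11].

Both algorithms stop if $F(x^k)=0$. All statements and sums below then refer to the iterations performed.

### 2.3. Examples

A linear manifold may serve as $X$ once an origin is chosen. In the following examples $\|\cdot\|_{x,z}=\|\cdot\|$.

**(a) Linear structure.** Here $X$ is a linear manifold of matrices containing every $J(x)$, $\varphi(x,E)=E$, and

$$V(x,z)=\{E\in X: E(z-x)=F(z)-F(x)\}.$$

The Frobenius norm gives Broyden's update, Schubert's update (when $X$ is a sparsity pattern), and the PSB and sparse PSB updates.

**(b) Partitioned updates** [20]. Here $F=\sum_iF_i$ with $F_i(x)=U_iG_i(W_ix)$. The parameter is a tuple of matrices $E=(E^{(i)})$, and $\varphi(x,E)=\sum_iU_iE^{(i)}W_i$. The manifold $V(x,z)$ is given by $U_iE^{(i)}W_i(z-x)=F_i(z)-F_i(x)$ for all $i$.

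**(c) Updated factorizations** [14, §2.2]. A simplified Jacobian has the form $N(x)=\mathscr A(x)^{-1}\mathscr R(x)$, where $(\mathscr A(x),\mathscr R(x))$ belongs to a linear manifold $X$ of pairs of matrices. Then $\varphi(x,(A,R))=A^{-1}R$, and $V(x,z)$ is given by $R(z-x)=AN(x)(z-x)$.

## 3. Main convergence results

The letter $C$ denotes constants that may change from line to line. They do not depend on $k$, on the starting data, or on the choices made in the algorithms.

Both theorems of this section rest on a bounded deterioration estimate in which the distances to the manifolds enter only through their squares.

**Lemma 3.1.** *Let $\|\cdot\|_k$ be Euclidean norms on $X$ with $\|\cdot\|_{k+1}\le(1+\gamma_k)\|\cdot\|_k$, where $\gamma_k\ge0$. Let $E_{k+1}$ be the $\|\cdot\|_k$-projection of $E_k$ onto a linear manifold $V_k$. Let $E_k^*$ be points at $\|\cdot\|_k$-distance at most $h_k$ from $V_k$, with $\|E_{k+1}^*-E_k^*\|_k\le g_k$ and $g=\sum g_k<\infty$. Put $D_k=\|E_k-E_k^*\|_k$ and $u_k=\|E_{k+1}-E_k\|_k$. Then, for all $k$,*

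$$D_k^2+\frac12\sum_{j<k}u_j^2\le\exp\Big(1+2\sum_j\gamma_j\Big)\Big(D_0^2+2\sum_jh_j^2+g^2\Big).\tag{3.1}$$

*Proof.* Let $\hat E$ be the projection of $E_k^*$ onto $V_k$, and let $A=\|E_{k+1}-E_k^*\|_k$. Since $E_k-E_{k+1}$ is orthogonal to $E_{k+1}-\hat E$,

$$D_k^2=A^2+u_k^2+2\langle E_k-E_{k+1},\hat E-E_k^*\rangle_k\ge A^2+\tfrac12u_k^2-2h_k^2.$$

We also have $D_{k+1}\le(1+\gamma_k)(A+g_k)$. By the Cauchy–Schwarz inequality, $(A+g_k)^2\le(1+g_k/g)(A^2+g_kg)$, where $g_k/g$ means $0$ if $g=0$. Hence

$$D_{k+1}^2+\tfrac12u_k^2\le(1+\gamma_k)^2(1+g_k/g)\,(D_k^2+2h_k^2+g_kg).$$

The factors $(1+\gamma_k)^2(1+g_k/g)$ are at least $1$, and their product is at most $\exp(1+2\sum\gamma_j)$. So (3.1) follows by induction. □

### 3.1. The local estimate

We recall the hypotheses of [14]. The set $\Omega$ is now bounded and convex, $c$ is a constant, and $\sigma(x,z)=\max\{|x-x^*|,|z-x^*|\}$. Because $\Omega$ is bounded, the exponents $p$ and $q$ may be taken in $(0,1]$.

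**Assumption 1.** $F(x^*)=0$, $J(x^*)$ is nonsingular, and $|J(x)-J(x^*)|\le c|x-x^*|^p$ on $\Omega$.

**Assumption 2.** For some $E^*\in X$, $\varphi$ is continuous on a compact neighborhood $U$ of $(x^*,E^*)$, the matrix $B^*=\varphi(x^*,E^*)$ is nonsingular, and $|I-(B^*)^{-1}J(x^*)|\le r^*<1$.

**Assumption 3.** The $\|\cdot\|$-distance from $E^*$ to $V(x,z)$ is at most $c\,\sigma(x,z)^p$.

**Assumption 4.** Each of the norms $\|\cdot\|$ and $\|\cdot\|_{x,z}$ is at most $1+c\,\sigma(x,z)^q$ times the other.

**Assumption 5.** The numbers $\eta_k=|(B_{k+1}-B^*)s_k|/|s_k|$ tend to zero.

Write $e_k=|x^k-x^*|$ and fix $r_1\in(r^*,1)$. We use the linear convergence result [14, Theorem 3.2 and (3.22)]: under Assumptions 1–4, if $e_0$ and $\|E_0-E^*\|$ are small enough, then Algorithm 2.1 is well defined and

$$\max\{|z^k-x^*|,e_{k+1}\}\le r_1e_k,\qquad \|E_k-E^*\|\le\|E_0-E^*\|+Ce_0^{\min\{p,q\}}.\tag{3.2}$$

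Since $\varphi$ is bounded and uniformly continuous on $U$, there is a continuous, concave, nondecreasing function $\omega$, with $\omega(0)=0$ and $\omega(t)\ge t$, such that

$$|\varphi(x,E)-\varphi(x',E')|\le\omega\big(|x-x'|^p+\|E-E'\|\big)\quad\text{on }U.$$

**Theorem 3.1.** *Let Assumptions 1–4 hold. There are $\varepsilon,\delta,C>0$ such that, if $e_0\le\varepsilon$ and $\|E_0-E^*\|\le\delta$, then Algorithm 2.1 is well defined, $x^k\to x^*$, and the quantities*

$$\Theta=\|E_0-E^*\|+e_0^p,\qquad \nu_k=\|E_{k+1}-E_k\|+2e_k^p$$

*satisfy*

$$\sum_k\nu_k^2\le C\Theta^2,\tag{3.3}$$

$$\max\{|z^k-x^*|,e_{k+1}\}\le\big[r^*+C\omega(\nu_k)+C\eta_k\big]e_k\qquad(k\ge0),\tag{3.4}$$

$$e_k\le\Big[r^*+C\omega\Big(\frac{\Theta}{\sqrt k}\Big)+\frac Ck\sum_{j<k}\eta_j\Big]^ke_0\qquad(k\ge1).\tag{3.5}$$

Under Assumption 5, (3.3) and (3.4) immediately give [14, Theorem 3.5].

*Proof.* Choose $\varepsilon$ and $\delta$ so that (3.2) holds, all pairs $(x^k,E_k)$ and $(z^k,E_{k+1})$ lie in $U$, and $|J(x^k)^{-1}|\le C$. Then $\sigma(x^k,z^k)=e_k\le r_1^ke_0$. Apply Lemma 3.1 with

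$$\|\cdot\|_k=\|\cdot\|_{x^k,z^k},\quad E_k^*=E^*,\quad g_k=0,\quad \gamma_k=Ce_k^q,\quad h_k=Ce_k^p.$$

These norms are uniformly equivalent to $\|\cdot\|$, and $\sum e_k^{2p}\le Ce_0^{2p}$. This proves (3.3).

Since $B^*s_k=-F(x^k)+(B^*-B_k)s_k$,

$$z^k-x^*=x^k-x^*-(B^*)^{-1}F(x^k)+(B^*)^{-1}(B^*-B_k)s_k.$$

Assumption 1 gives $|F(x^k)-J(x^*)(x^k-x^*)|\le ce_k^{1+p}$. Moreover, $|s_k|\le2e_k$ and $|x^{k+1}-x^k|^p\le2e_k^p$, so

$$|(B^*-B_k)s_k|\le(\eta_k+|B_{k+1}-B_k|)|s_k|\le2(\eta_k+\omega(\nu_k))e_k.$$

Therefore $|z^k-x^*|\le[r^*+Ce_k^p+C\omega(\nu_k)+C\eta_k]e_k$. Assumption 1 also gives $|x_N^k-x^*|\le Ce_k^{1+p}$, and Step 3 gives $e_{k+1}\le|z^k-x^*|+2|x_N^k-x^*|$. As $e_k^p\le\omega(\nu_k)$, we obtain (3.4).

By concavity, the Cauchy–Schwarz inequality, and (3.3),

$$\frac1k\sum_{j<k}\omega(\nu_j)\le\omega\Big(\frac1k\sum_{j<k}\nu_j\Big)\le C\omega\Big(\frac\Theta{\sqrt k}\Big).$$

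Multiplying the inequalities (3.4) and using the arithmetic-geometric mean inequality gives (3.5). □

**Corollary 3.1.** *Suppose in addition that $\varphi$ is Lipschitz on $U$, and that*

$$|[\varphi(z,E)-B^*](z-x)|\le c\,\sigma(x,z)^p|z-x|\tag{3.6}$$

*whenever $E\in V(x,z)$ and $(z,E)\in U$. Then*

$$\sum_k\Big(\frac{e_{k+1}}{e_k}-r^*\Big)_+^2\le C\Theta^2,\qquad e_k\le\Big(r^*+\frac{C\Theta}{\sqrt k}\Big)^ke_0\quad(k\ge1).\tag{3.7}$$

*Proof.* We may take $\omega(t)=Ct$. Since $|B_{k+1}-\varphi(z^k,E_{k+1})|\le Ce_k$, (3.6) gives $\eta_k\le Ce_k^p\le C\nu_k$. Now use (3.3)–(3.5). □

Condition (3.6) holds if $B^*=J(x^*)$ and every $E\in V(x,z)$ satisfies the secant equation $\varphi(z,E)(z-x)=F(z)-F(x)$. It also holds in Example (c) when $B^*=N(x^*)$ and $|N(x)-N(x^*)|\le c|x-x^*|^p$.

### 3.2. The global estimate

We now impose hypotheses along a level set $\mathscr L=\{x\in\Omega:|F(x)|\le f\}$, where $\Omega$ is any open set. A pair $(x,z)$ is *admissible* if $x\in\mathscr L$ and $|z-x|\le\bar\Delta$. Let $\mathscr W$ be the set of all such $z$. The following are required for some constant $L$ and all admissible pairs $(x,z)$ and $(x',z')$.

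**Assumption G1.** $\mathscr L$ is compact, $J$ is nonsingular on $\mathscr L$, $\mathscr W\subset\Omega$, and $|J(z)-J(x)|\le L|z-x|$.

**Assumption G2.** $\varphi$ is defined and locally Lipschitz on $\Omega\times X$. There is a Lipschitz map $E^*:\mathscr L\to X$ such that $B^*(x)=\varphi(x,E^*(x))$ is nonsingular and $|I-J(x)B^*(x)^{-1}|\le r<\theta$.

**Assumption G3.** The $\|\cdot\|$-distance from $E^*(x)$ to $V(x,z)$ is at most $L|z-x|$.

**Assumption G4.** $\|\cdot\|_{x',z'}\le(1+L|x-x'|+L|z-z'|)\,\|\cdot\|_{x,z}$.

**Assumption G5.** $|[\varphi(z,E)-B^*(x)](z-x)|\le L|z-x|^2$ for all $E\in V(x,z)$.

The matrices $I-J(B^*)^{-1}$ and $I-(B^*)^{-1}J$ are similar, so $r$ is the ideal rate measured on residuals. Nothing is assumed about the boundedness or invertibility of the matrices $B_k$.

**Theorem 3.2.** *Let Assumptions G1–G5 hold. There is a constant $C$ with the following property. Let $x^0\in\mathscr L$ and $E_0\in X$ be arbitrary, and put $D=1+\|E_0-E^*(x^0)\|$. Let $\Lambda\ge1$ be a Lipschitz constant of $\varphi$ on $\mathscr W\times\{\|E\|\le CD\}$. Then the iterates of Algorithm 2.2 converge to a solution of (1.1), all but at most $C\Lambda^2D^2$ iterations are successful with $t_k=1$, and*

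$$\sum_k\Big(\frac{|F(x^{k+1})|}{|F(x^k)|}-r\Big)_+^2\le C\Lambda^2D^2,\qquad |F(x^k)|\le\Big(r+\frac{C\Lambda D}{\sqrt k}\Big)^k|F(x^0)|\quad(k\ge1).\tag{3.8}$$

*Proof.* Write $f_k=|F(x^k)|$, $J_k=J(x^k)$, $B_k^*=B^*(x^k)$, and $\beta=\max_{\mathscr L}|J^{-1}|$. At a successful iteration, (2.1) gives

$$f_{k+1}\le f_k-(1-\theta)t_kf_k.\tag{3.9}$$

Thus $f_k$ is nonincreasing, every pair $(x^k,z^k)$ is admissible, and

$$|F(z^k)-F(x^k)-J_ks_k|\le L|s_k|^2.\tag{3.10}$$

We first bound the total length of the steps (compare [5]). At a successful iteration, $|s_k|^2\le t_kf_k$ and $|F(z^k)-F(x^k)|\le2t_kf_k$. By (3.10), $|s_k|\le\beta(2+L)t_kf_k$. By (3.9), the successful steps therefore have total length at most $S=\beta(2+L)f/(1-\theta)$.

A successful iteration increases the radius by at most $|s_k|$, and an unsuccessful one decreases it by at least $|s_k|/2$. So the unsuccessful steps have total length at most $2(\bar\Delta+S)$. Hence

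$$\sum_k|s_k|\le C.\tag{3.11}$$

At every iteration $|x^{k+1}-z^k|\le|s_k|$. Thus $|x^{k+1}-x^k|\le2|s_k|$, and $x^k$ converges to a point of $\mathscr L$.

Next apply Lemma 3.1 with $\|\cdot\|_k=\|\cdot\|_{x^k,z^k}$ and $E_k^*=E^*(x^k)$. By G4 and the boundedness of $\mathscr W$, these norms are uniformly equivalent to $\|\cdot\|$. By G2–G4 we may take $\gamma_k=C(|s_k|+|s_{k+1}|)$ and $g_k=h_k=C|s_k|$. Using (3.11), we get $\|E_k\|\le CD$ for all $k$, and

$$\sum_k\nu_k^2\le C\Lambda^2D^2,\qquad\text{where now }\ \nu_k=\Lambda\big(\|E_{k+1}-E_k\|+|s_k|\big).\tag{3.12}$$

Since $|B_k-\varphi(z^k,E_{k+1})|\le\nu_k$, G5 gives $|(B_k-B_k^*)s_k|\le C\nu_k|s_k|$. Consequently,

$$|B_k^*s_k|\le t_kf_k+C\nu_k|s_k|.$$

By G2, $|(J_k-B_k^*)s_k|\le r|B_k^*s_k|$. It follows that

$$|s_k|\le\beta|J_ks_k|\le2\beta t_kf_k+C\nu_k|s_k|.\tag{3.13}$$

Moreover, the identity

$$F(z^k)-(1-t_k)F(x^k)=[F(z^k)-F(x^k)-J_ks_k]+(J_k-B_k^*)s_k+(B_k^*-B_k)s_k$$

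shows that the left side of (2.1) is at most $rt_kf_k+C\nu_k|s_k|$.

There is therefore a constant $\bar\nu>0$, independent of the starting data, with the following property. If $\nu_k\le\bar\nu$, then $|s_k|\le4\beta t_kf_k$ by (3.13), and

$$|F(z^k)-(1-t_k)F(x^k)|+|s_k|^2\le(r+C\nu_k)t_kf_k\le\theta t_kf_k.\tag{3.14}$$

Such an iteration is successful. By (3.12), at most $C\Lambda^2D^2$ indices have $\nu_k>\bar\nu$, and they include all the failures.

Consider the successful iterations with $t_k<1$. Each of them either doubles the radius or has $|s_k|>\bar\Delta/2$. Since the radius never exceeds $\Delta_0$, the doublings do not outnumber the failures. By (3.11), the second case occurs at most $C$ times.

Outside a set of at most $C\Lambda^2D^2$ indices we thus have $\nu_k\le\bar\nu$ and $t_k=1$, and (3.14) gives $f_{k+1}\le(r+C\nu_k)f_k$. On the exceptional set, $f_{k+1}\le f_k$. With (3.12), this proves the first inequality in (3.8). The second follows from the arithmetic-geometric mean and Cauchy–Schwarz inequalities. In particular $f_k\to0$, so the limit of $x^k$ solves (1.1). □

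## 4. Rates of convergence of some particular algorithms

### 4.1. Global convergence of the examples

**Corollary 4.1.** *Let $\Omega=\mathbf R^n$, let $J$ be locally Lipschitz, and let $\mathscr L$ be a compact level set on which $J$ is nonsingular. Consider Example (a), or Example (b) with each $G_i'$ locally Lipschitz. For any $\theta\in(0,1)$ and $\bar\Delta>0$ there is $C$ such that, for all $x^0\in\mathscr L$ and $E_0\in X$, Algorithm 2.2 converges Q-superlinearly to a solution and*

$$|F(x^k)|\le\Big(\frac{C(1+\|E_0\|)}{\sqrt k}\Big)^k|F(x^0)|\qquad(k\ge1).$$

*Proof.* Take $E^*(x)=J(x)$ in (a) and $E^*(x)=(G_i'(W_ix))_i$ in (b). Then G1, G2, and G4 hold, with $r=0$. The mean of $E^*$ over the segment $[x,z]$ lies in $V(x,z)$, which gives G3. The secant equation gives G5. Since $\varphi$ is affine, $\Lambda$ does not depend on $E_0$. Apply Theorem 3.2, and note that residuals and errors are comparable near the limit. □

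Theorem 3.2 also applies to Example (c) under G1, provided that the matrices $A$ allowed in $X$ are unit lower triangular, $\mathscr A$ and $\mathscr R$ are Lipschitz on $\mathscr L$, and $|I-JN^{-1}|\le r<\theta$ there. Indeed, $\varphi$ is then a polynomial, and the quantities bounded in G3 and G5 vanish for $E^*=(\mathscr A,\mathscr R)$.

### 4.2. Optimality for every ideal rate

From now on $|\cdot|$ is the Euclidean norm. The problems below are linear with $x^*=0$, so $x^0$ can be scaled to be as close to $x^*$ as desired.

**Proposition 4.1.** *For every $r^*\in[0,1)$ there is an instance of Algorithm 2.1 with $n=2$ that satisfies the hypotheses of Corollary 3.1 and has the following property. For all $\delta\in(0,1]$ and all $\vartheta_k>0$ with $\sum\vartheta_k^2\le1/2$, some run with $\|E_0-E^*\|=\delta$ satisfies*

$$e_{k+1}/e_k\ge r^*+(1-r^*)\,\delta\vartheta_k/6\qquad\text{for all }k.$$

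*Proof.* Let $F(x)=(1-r^*)x$, and let $X$ be the space of traceless matrices with the Frobenius norm. Set $\varphi(x,E)=I+E$, $V(x,z)=\{E\in X:E(z-x)=0\}$, and $E^*=0$. The hypotheses are immediate. Since $x_N^k=0$, Step 3 allows any $x^{k+1}$ with $|x^{k+1}|=|z^k|$.

Let $y_{-1}$ be a unit vector, and let $y_k$ be $y_{k-1}$ rotated by $\vartheta_k$. Put $N_k=y_k(y_k^\perp)^T$, where $\perp$ denotes rotation by $\pi/2$. Then $N_k$ spans $V(x,z)$ when $z-x$ is a nonzero multiple of $y_k$. Also $\|N_k\|=1$ and $\langle N_{k-1},N_k\rangle=\cos^2\vartheta_k$.

Take $E_0=\delta N_{-1}$. Choose each $x^k$ parallel to $(I+E_k)y_k$, with $|x^{k+1}|=|z^k|$. Then $s_k$ is parallel to $y_k$. By induction $E_k=\lambda_kN_{k-1}$, where $\lambda_k=\delta\prod_{j<k}\cos^2\vartheta_j\ge\delta/2$. This matrix is nilpotent, so $I+E_k$ is invertible. Up to a common factor,

$$x^k=y_k+\lambda_k\sin\vartheta_k\,y_{k-1},\qquad z^k=r^*y_k+\lambda_k\sin\vartheta_k\,y_{k-1}.$$

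Put $a=\lambda_k\sin\vartheta_k\cos\vartheta_k$ and $b=\lambda_k\sin^2\vartheta_k$. Then

$$\frac{|z^k|}{|x^k|}=\Big(\frac{(r^*+a)^2+b^2}{(1+a)^2+b^2}\Big)^{1/2}\ge r^*+(1-r^*)\frac a{1+a}.$$

The claim follows because $\delta\vartheta_k/4\le a\le1/2$. □

Thus no decay stronger than square summability can be asserted in (3.7). Taking $\vartheta_j=1/(2\sqrt k)$ for $j<k$ shows that the second bound in (3.7) is optimal up to $C$. This construction uses the freedom in Step 3. We now turn to pure methods, where only the starting data can be chosen.

### 4.3. Pure secant methods

Consider Schubert's method, that is, the pure method of Example (a) with tridiagonal matrices and the Frobenius norm, applied to

$$F(x)=Tx,\qquad T=\begin{pmatrix}1&1&0\\1&-2&1\\0&1&1\end{pmatrix}.\tag{4.1}$$

The eigenvalues of $T$ are $1$ and $(-1\pm\sqrt{17})/2$, so $|T^{-1}|=1$. The updates are projections onto manifolds containing $T$. Hence $\|B_k-T\|_F$ is nonincreasing, and the method is well defined if $\|B_0-T\|_F<1$.

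We study it through a family of methods in the plane. For $\kappa>0$, let $M_\kappa$ be the pure method for $F(x)=x$ on $\mathbf R^2$ with $X=\mathbf R^{2\times2}$, $\varphi(x,E)=I+E$, $V(x,z)=\{E:E(z-x)=0\}$, and the fixed norm

$$\|E\|_\kappa^2=(2E_{12}-\tfrac12E_{21})^2+\kappa E_{21}^2+(E_{22}-E_{11})^2+E_{11}^2.$$

This is a least change secant method to which Corollary 3.1 applies with $r^*=0$.

**Lemma 4.1.** *Let $Q$ be the matrix with columns $(1,1,1)^T$ and $(1,0,-1)^T$. There is a linear map $Z$ with $\|Z(E)\|_F=2\|E\|_{1/4}$ and the following property. If $(x^k,E_k)$ is a run of $M_{1/4}$ with $\|E_0\|_{1/4}<1/2$, then $(Qx^k,\,T+Z(E_k))$ is a run of Schubert's method for (4.1).*

*Proof.* Put $P=2E_{11}-E_{22}$, $R=E_{21}-2E_{12}$, and

$$Z(E)=\begin{pmatrix}E_{22}+2E_{12}&P+R&0\\0&0&0\\0&P-R&E_{22}-2E_{12}\end{pmatrix}.$$

Direct calculation gives the norm identity and $Z(E)Q=TQE$. The range of $Z$ consists of all tridiagonal matrices with zero middle row. Since $(T+Z(E))Q=TQ(I+E)$, the steps of the two methods correspond under $Q$.

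Schubert's update projects $B_k-T$ onto the tridiagonal matrices that annihilate the step. It acts row by row, so it preserves a zero middle row. Finally, $Z(E)Qs=0$ if and only if $Es=0$. By the norm identity, the two projections correspond under $Z$. □

We now compute one step of $M_\kappa$ from a state of the form

$$x=\xi\binom1v,\qquad E=\lambda N(u,w),\qquad N(u,w)=\binom1w(-u,\ 1),$$

where $\xi\ne0$, $0<\lambda\le2$, and $u,v,w$ are small. Put

$$\mu=\kappa+\tfrac14,\qquad a=v-u,\qquad b=w-v,\qquad m=\frac{u+w}2,\qquad d=\frac a{1+\lambda b}.$$

The symbol $O_j$ denotes a quantity bounded by $C(|a|+|b|+|m|)^j$, with $C$ depending only on $\kappa$.

We have $\det(I+E)=1+\lambda(a+b)\ne0$, and

$$x^+=(I+E)^{-1}Ex=\frac{\xi\lambda d}{1+\lambda d}\binom1w,\qquad x^+-x=-\frac{\xi}{1+\lambda d}\binom1{u+d}.\tag{4.2}$$

Set $u^+=u+d$. Then $V(x,x^+)$ is spanned by $N$ and $N_w=\partial N/\partial w$, evaluated at $(u^+,w)$. At that point, write the projection of $N_u=\partial N/\partial u$ onto $V(x,x^+)$ as $\alpha N+KN_w$. Since $N(u,w)=N(u^+,w)-dN_u$ and $N$ is affine in $w$,

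$$E^+=\lambda(1-\alpha d)\,N\big(u^+,\,w-(1+G)d\big),\qquad 1+G=\frac K{1-\alpha d}.$$

So the new state has the same form, with

$$a^+=b(1+\lambda d),\quad b^+=-(1+G)d,\quad m^+=m-\tfrac12Gd,\quad \lambda^+=\lambda(1-\alpha d).\tag{4.3}$$

**Lemma 4.2.** *Let $0<\lambda\le1$, and let $a,b>0$ and $m$ be sufficiently small. After four steps of $M_\kappa$, the new values $a',b',\lambda'$ are positive, and*

$$\begin{aligned}
\log\frac{a'}a&=\mu(ab-b^2)-\frac{a^2-b^2}8-\frac32m^2+\lambda O_2+O_3,\\
\log\frac{b'}b&=-\mu(ab+a^2)+\frac{a^2-b^2}8-\frac32m^2+\lambda O_2+O_3,\\
m'-m&=\frac12m(a^2+b^2)+O_4,\\
\log\frac{\lambda'}\lambda&=-\frac14(a^2+b^2)+O_3.
\end{aligned}\tag{4.4}$$

*During these steps, $d$ takes the values $a,b,-a,-b$ up to $O_2$, and $\lambda$ changes by factors $1+O_2$.*

*Proof.* In suitable orthonormal coordinates for $\|\cdot\|_\kappa$,

$$N=(2+\tfrac12uw,\ \sqrt\kappa\,uw,\ u+w,\ u),$$

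$$N_u=(\tfrac12w,\ \sqrt\kappa\,w,\ 1,\ 1),\qquad N_w=(\tfrac12u,\ \sqrt\kappa\,u,\ 1,\ 0).$$

The normal equations for $\alpha$ and $K$ are therefore

$$\begin{aligned}(4+O_2)\,\alpha+(2u^++w+O_3)\,K&=2u^++2w+O_3,\\(2u^++w+O_3)\,\alpha+(1+\mu(u^+)^2)\,K&=1+\mu u^+w.\end{aligned}$$

They give

$$\alpha=\tfrac14w+O_3,\qquad K=1+\mu u^+(w-u^+)-\tfrac14w(2u^++w)+O_4.$$

Substitute $w=m+(a+b)/2$, $u^+=m+(a-b)/2+O_2$, and $d=a+O_2$. Since $G=K-1+\alpha d+O_4$, we obtain

$$\alpha d=\tfrac18a(2m+a+b)+O_3,\qquad G=g(a,b)+m\,\ell(a,b)-\tfrac34m^2+O_3,\tag{4.5}$$

where

$$g(a,b)=\tfrac12\mu b(a-b)-\tfrac1{16}(a^2-b^2),\qquad \ell(a,b)=\mu b-\tfrac14(2a+b).$$

Index the four steps by $i=0,1,2,3$. By (4.3), the pairs $(a_i,b_i)$ equal

$$(a,b),\quad(b,-a),\quad(-a,-b),\quad(-b,a)$$

up to $O_2$. Also $d_i=a_i+O_2$, $m_i=m+O_3$, and $\lambda_i=\lambda(1+O_2)$. This proves the last assertion.

From (4.3) we get the exact formulas

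$$\frac{a'}a=(1+G_0)(1+G_2)\frac{(1+\lambda_1d_1)(1+\lambda_3d_3)}{(1+\lambda_0b_0)(1+\lambda_2b_2)},$$

$$\frac{b'}b=(1+G_1)(1+G_3)\frac{(1+\lambda_0d_0)(1+\lambda_2d_2)}{(1+\lambda_1b_1)(1+\lambda_3b_3)}.$$

Each numerator and denominator on the right is $1+\lambda O_2$, because $d_{i+2}=-d_i+O_2$ and $b_{i+2}=-b_i+O_2$. Since $g$ is even and $\ell$ is odd,

$$G_0+G_2=2g(a,b)-\tfrac32m^2+O_3,\qquad G_1+G_3=2g(b,-a)-\tfrac32m^2+O_3.$$

These are the first two lines of (4.4). In the same way,

$$m'-m=-\tfrac12\sum_iG_id_i=-m\,[a\,\ell(a,b)+b\,\ell(b,-a)]+O_4,$$

and the bracket equals $-(a^2+b^2)/2$. Finally, (4.5) gives $\sum_i\alpha_id_i=(a^2+b^2)/4+O_3$. □

To first order, the directions of the steps repeat with period four, and their oscillation does not grow. If it starts small, the updates remove very little of the matrix error. The next two theorems exploit this.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $\delta\in(0,1/2]$, Schubert's method for (4.1) satisfies*

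$$\Big(\frac{c\,\delta}{\sqrt k}\Big)^k\le\sup\frac{|x^k|}{|x^0|}\le\Big(\frac{2\delta}{\sqrt k}\Big)^k.$$

*The supremum is over $x^0\ne0$ and tridiagonal $B_0$ with $\|B_0-T\|_F\le\delta$.*

*Proof.* Put $\delta_j=\|B_{j+1}-B_j\|_F$. The Pythagorean theorem gives $\sum\delta_j^2\le\delta^2$. Since $Tx^{j+1}=(B_{j+1}-B_j)s_j$, we have $|x^{j+1}|\le\delta_j(|x^j|+|x^{j+1}|)$, and hence $|x^{j+1}|\le2\delta_j|x^j|$. The upper bound follows from the arithmetic-geometric mean inequality.

For the lower bound, let $\varepsilon>0$ be a small absolute constant and put $h=\varepsilon/\sqrt k$. Start $M_{1/4}$ with $a=b=h$, $m=0$, and $\lambda=\lambda_0=\delta/5$. Since $\|N(0,0)\|_{1/4}=2$, we have $\|Z(E_0)\|_F\le\delta$. As long as

$$h/2\le a,b\le2h,\qquad|m|\le h,\qquad\lambda_0/2\le\lambda\le2\lambda_0,\tag{4.6}$$

Lemma 4.2 shows that a block of four steps changes each of $\log a$, $\log b$, $\log\lambda$, and $m/h$ by at most $Ch^2=C\varepsilon^2/k$. If $C\varepsilon^2\le\log2$, then by induction (4.6) holds at the start of each of the first $k$ blocks.

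For small $\varepsilon$, each of the first $k$ steps therefore has $|d|\ge h/4$, $\lambda\ge\lambda_0/4$, and $|1+\lambda d|\le2$. By (4.2), each multiplies $|\xi|$ by at least $\lambda_0h/32$. The corresponding iterate of Schubert's method, given by Lemma 4.1, has norm $|\xi|\sqrt{3+2v^2}$, and initially $v=0$. The lower bound follows with $c=\varepsilon/160$. □

The starting data in Theorem 4.1 depend on $k$. We now construct runs that stay slow forever.

**Theorem 4.2.** *Let $\kappa>0$ and $\gamma=\frac12+\frac1{1+4\kappa}$. There are starting data $(x^0,E_0)$ arbitrarily close to $(0,0)$ for which $M_\kappa$ satisfies*

$$\frac{|x^{k+1}|}{|x^k|}=k^{-\gamma+o(1)},\qquad |x^k|=k^{-(\gamma+o(1))k}.\tag{4.7}$$

*Schubert's method for (4.1) has runs, starting arbitrarily close to $(0,T)$, that satisfy (4.7) with $\gamma=1$. All these runs have R-order one.*

*Proof.* We use a discrete form of Ważewski's retract argument [21]. For $a,b>0$, introduce the coordinates

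$$h=\sqrt{ab},\qquad \tau=\log(b/a),\qquad \zeta=m/h^{3/2}.$$

Define $\bar\tau>0$ by $\kappa\sinh\bar\tau=2\mu$, and let $\Pi=[0,\bar\tau]\times[-1,1]$. We have $a^2+b^2=2h^2\cosh\tau$ and $b^2-a^2=2h^2\sinh\tau$. For $(\tau,\zeta)\in\Pi$ and small $h$, also $m^2\le h^3$ and $O_j=O(h^j)$. Hence (4.4) becomes, uniformly on $\Pi$,

$$\begin{aligned}
\log(h'/h)&=-h^2\big[\mu\cosh\tau+O(\lambda+h)\big],\\
\log(\lambda'/\lambda)&=-h^2\big[\tfrac12\cosh\tau+O(h)\big],\\
\tau'-\tau&=2h^2\big[\kappa\sinh\tau-\mu+O(\lambda+h)\big],\\
\zeta'-\zeta&=h^2\big[(1+\tfrac32\mu)\,\zeta\cosh\tau+O(\lambda+h^{1/2})\big].
\end{aligned}\tag{4.8}$$

For $\varepsilon$ small enough, the following hold on $\Pi$ whenever $0<h,\lambda\le\varepsilon$:

- $0<h'<h$ and $0<\lambda'<\lambda$;
- $\tau'<0$ if $\tau=0$, and $\tau'>\bar\tau$ if $\tau=\bar\tau$;
- $\zeta'<-1$ if $\zeta=-1$, and $\zeta'>1$ if $\zeta=1$.

Fix initial values $h_0,\lambda_0\in(0,\varepsilon]$. We claim that for some initial $(\tau,\zeta)$ the orbit of the four-step map stays in $\Pi$.

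Modify this map by replacing $(\tau',\zeta')$ with the nearest point of $\Pi$. The result is a continuous map of $\Pi\times(0,\varepsilon]^2$ into itself, and a point on a side of $\Pi$ remains on that side. Thus, for each $j$, the map that sends the initial $(\tau,\zeta)$ to its value after $j$ modified blocks is continuous and sends each side of $\Pi$ into itself. By the Poincaré–Miranda theorem [10], a continuous self-map of a rectangle with this property is onto.

Some modified orbit therefore reaches the center of $\Pi$ at block $j$. It cannot have touched the boundary before, so up to block $j$ it is an orbit of the unmodified map. The sets of initial points whose unmodified orbits stay in $\Pi$ for $j$ blocks are thus nonempty, compact, and nested. Any point of their intersection proves the claim.

Let $h_j$ and $\lambda_j$ be the values after $j$ blocks along this orbit. By the first line of (4.8), $h_{j+1}^{-2}-h_j^{-2}$ lies between two positive constants. Hence $\log h_j=-\frac12\log j+O(1)$ and $\sum h_j^2=\infty$. The second line then gives $\lambda_j\to0$. The error terms in the first two brackets of (4.8) therefore tend to zero, and

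$$\frac{\log\lambda_{j+1}-\log\lambda_j}{\log h_{j+1}-\log h_j}\to\frac1{2\mu}.$$

By the Stolz–Cesàro theorem, $\lambda_j=j^{-1/(4\mu)+o(1)}$.

For $4j\le k<4j+4$, formula (4.2) and Lemma 4.2 show that $|x^{k+1}|/|x^k|$ lies between two positive constant multiples of $\lambda_jh_j$. Since $\frac12+\frac1{4\mu}=\gamma$, this is the first relation in (4.7). Summing logarithms gives the second.

The scale of $x^0$ is arbitrary, and $\|E_0\|_\kappa\le C\lambda_0$ is as small as we wish. For Schubert's method, take $\kappa=1/4$ and use Lemma 4.1. Finally, an R-order greater than one would force $-\log|x^k|$ to grow exponentially, contrary to (4.7). □

*Remark.* For each $t<2$ we can choose $\kappa$ with $\gamma t<1$, and then $\sum(e_{k+1}/e_k)^t=\infty$. So the exponent $2$ in (3.7) cannot be lowered for the family, even for pure secant methods with a fixed norm on linear problems in the plane.

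## 5. Final remarks

For Lipschitz parametrizations satisfying (3.6), the worst-case error in the theory of [14] has the form $(r^*+C\Theta/\sqrt k)^k$, and fixing the dimension does not improve this form. Theorem 4.1 also shows that imposing correct structure can slow the final convergence. On (4.1), Broyden's method terminates in at most six steps whenever it is well defined [4]. Its sparse version can be as slow as the general bound permits.

Two questions remain. First, Theorem 3.2 requires $\varphi$ to be defined for all parameters. This excludes inverse updates such as [14, Algorithm 2.4], although the local results apply to them. Some restriction on the initial matrix, or some further device, is necessary there. In Broyden's second method, $H^+=H+(s-Hy)y^T/y^Ty$ with $s$ in the range of $H$, so a singular $H_0$ confines all steps to its range.

Second, Theorem 4.2 gives single runs with exponents arbitrarily close to $1/2$ for suitable norms, but only the exponent $1$ for Schubert's method. We do not know whether a single run of Schubert's method, for some sparsity pattern, can have an exponent between $1/2$ and $1$.
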